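# Local convergence of the inverse Column-Updating method without restarts: exact breakdown is the only obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse Column-Updating method (ICUM) solves $n$ nonlinear equations by correcting one column of an approximate inverse Jacobian per iteration. Its local convergence has been established only with periodic restarts or for $n=2$. We treat every $n$ without restarts, assuming that the Jacobian is nonsingular and Lipschitz continuous at the solution. For every nonsingular initial matrix, accurate or not, and every sufficiently close initial point, ICUM either produces an exactly singular matrix or converges with R-order at least $2^{1/(2n)}$. The same holds for all inverse rank-one secant updates that satisfy an angle condition. For real analytic systems, among others, the singular case arises only from a set of initial points and matrices of measure zero. We also continue ICUM through this case at no extra cost, and the continued method converges locally without exceptions. Finally, we prove local R-superlinear convergence without restarts for the direct Column-Updating method with a mild bound on the step.

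**Key words.** Nonlinear systems, secant methods, column updating, local convergence, bounded deterioration.

## 1 Introduction

Our subject is the iterative solution of

$$F(x)=0, \tag{1.1}$$

where $F$ is a continuously differentiable map of $n$ real variables into $\mathbb R^n$, with Jacobian $J(x)$. A rank-one secant method keeps an approximation $H_k$ to the inverse Jacobian and computes

$$x_{k+1}=x_k-H_kF(x_k),\qquad H_{k+1}=H_k+\frac{(s_k-H_ky_k)u_k^T}{u_k^Ty_k}, \tag{1.2}$$

where $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$.

The vector $u_k$ distinguishes one method from another. The two methods of Broyden [1965] take $u_k=H_k^Ts_k$ and $u_k=y_k$. The Column-Updating method (CUM) of Martínez [1984] takes $u_k=H_k^Te_j$, where $j$ is the position of an entry of $s_k$ of largest modulus, and so it changes one column of $H_k^{-1}$. The inverse Column-Updating method (ICUM) of Martínez and Zambaldi [1992] takes $u_k=e_j$ with $|e_j^Ty_k|=\|y_k\|_\infty$. It changes one column of $H_k$, which makes its iterations particularly cheap.

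The classical local theory rests on bounded deterioration: if $H_0$ is accurate, all the $H_k$ remain accurate. See Broyden, Dennis and Moré [1973] and Dennis and Walker [1981]. In ICUM the error of $H_k$ is multiplied at each iteration by an oblique projector whose $\ell_1$ norm can be $n-1$, so this argument is not available for $n\ge3$.

Martínez and Zambaldi [1992] proved local convergence of ICUM with periodic restarts. Lopes and Martínez [1995] studied all the updates (1.2) in which $u_k$ is uniformly far from orthogonal to $y_k$. They proved R-superlinear convergence under the hypothesis that the iterates converge linearly and that $H_k$ and $H_k^{-1}$ are bounded. They verified this hypothesis, for accurate initial matrices, with restarts and for ICUM with $n=2$. Martínez [1993] has corresponding results for CUM; see also the survey of Martínez [2000]. The more recent greedy and random updates of Ye, Lin and Zhang [2021] require derivatives. To our knowledge, no local convergence theorem for ICUM without restarts has been published for $n\ge3$.

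We obtain such a theorem by allowing the matrices to deteriorate. They grow at most geometrically, while the error is essentially squared every $2n$ iterations, and the second effect prevails. The difficulty is that $H_k$ may come arbitrarily close to singularity. We overcome it by dividing the step by $\det H_k$. The resulting vectors dominate the residuals and obey a recurrence in which $H_k^{-1}$ plays no role.

Several ingredients have precedents. Gay [1979] proved that rank-one secant methods solve linear systems in $2n$ steps, and deduced the $2n$-step quadratic convergence of Broyden's method. See also Gerber and Luk [1981] and O'Leary [1995]. Our Lemma 3.1 is a perturbed form of Gay's theorem. The fact that $s_{k+1}$ is parallel to $s_k-H_ky_k$ is classical, and is exploited in the implementation of Deuflhard, Freund and Walter [1990]. Absorbing growing constants into a quadratic recurrence is a familiar device of analysis (Moser [1961]).

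The plan is the following; throughout, $J$ is nonsingular and Lipschitz continuous at the solution. Section 2 rewrites (1.2) in a form that remains meaningful when $H_k$ is singular. Section 3 proves that this form converges locally from every nonsingular $H_0$ under an angle condition. Thus only an exactly singular $H_k$ can prevent the local convergence of ICUM. Section 4 shows that this event has measure zero for a class of systems that includes all real analytic ones. Section 5 treats CUM with a bound on the step, and Section 6 collects conclusions and limitations.

## 2 The general algorithm and its continuation

In the whole paper, $\Omega\subset\mathbb R^n$ is open and convex, $F\in C^1(\Omega)$, $x_*\in\Omega$, $F(x_*)=0$, $J(x_*)$ is nonsingular, and

$$\|J(x)-J(x_*)\|\le L\|x-x_*\|\qquad(x\in\Omega). \tag{2.1}$$

We use the Euclidean norm and the matrix norm that it induces. We write $f_k=F(x_k)$. Arithmetic is exact.

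**Algorithm 2.1.** Let $x_0\in\Omega$ and a nonsingular $H_0$ be given. For $k=0,1,2,\dots$, stop if $f_k=0$. Otherwise:

*Step 1.* Set $s_k=-H_kf_k$, $x_{k+1}=x_k+s_k$ and $y_k=f_{k+1}-f_k$.

*Step 2.* Choose $u_k$ with $u_k^Ty_k\ne0$ and compute $H_{k+1}$ by (1.2).

The *angle condition*, with a constant $\alpha\in(0,1]$, is

$$|u_k^Ty_k|\ge\alpha\|u_k\|\,\|y_k\|. \tag{2.2}$$

ICUM satisfies it with $\alpha=n^{-1/2}$.

From $H_{k+1}y_k=s_k$ we get $s_{k+1}=-s_k-H_{k+1}f_k$, that is,

$$s_{k+1}=-\frac{u_k^Tf_k}{u_k^Ty_k}\,(s_k-H_ky_k). \tag{2.3}$$

We say that iteration $k$ *breaks down* if $u_k^Tf_k=0$. In that case $f_{k+1}\ne0$ but $s_{k+1}=0$, and no further update is possible. Only the scalar factor in (2.3) is responsible for this. The next algorithm therefore stores the step as a scalar $\lambda_k$ times a direction $d_k$.

**Algorithm 2.2.** Let $x_0\in\Omega$ and a nonsingular $H_0$ be given. Put $d_0=-H_0f_0$ and $\lambda_0=1$. For each $k$, let $t_k=\lambda_k$ if $\lambda_k\neq0$, and $t_k=1$ if $\lambda_k=0$. For $k=0,1,2,\dots$, stop if $f_k=0$. Otherwise:

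*Step 1.* Set

$$x_{k+1}=x_k+\lambda_kd_k,\qquad z_k=\frac{F(x_k+t_kd_k)-f_k}{t_k}.$$

*Step 2.* Choose $u_k$ with $u_k^Tz_k\ne0$ and put $v_k=u_k/(u_k^Tz_k)$.

*Step 3.* Set

$$d_{k+1}=d_k-H_kz_k,\qquad H_{k+1}=H_k+d_{k+1}v_k^T,\qquad \lambda_{k+1}=-v_k^Tf_k. \tag{2.4}$$

Here the angle condition means (2.2) with $z_k$ in place of $y_k$. The *continued ICUM* is the choice $u_k=e_j$ with $|e_j^Tz_k|=\|z_k\|_\infty$. Each of its iterations evaluates $F$ once, applies $H_k$ to one vector and changes one column.

**Lemma 2.1.** *The quantities generated by Algorithm 2.2 satisfy*

$$H_kf_k=-\lambda_kd_k,\qquad \lambda_k=\frac{\det H_k}{\det H_0},\qquad f_k=-\frac{\operatorname{adj}(H_k)\,d_k}{\det H_0}. \tag{2.5}$$

*With the same vectors $u_k$, Algorithms 2.1 and 2.2 produce the same points and matrices up to and including the first iteration that breaks down. That iteration is the first one for which $H_{k+1}$ is singular.*

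**Proof.** Define matrices of order $n+1$ by

$$W_0=\begin{pmatrix}H_0&d_0\\0&1\end{pmatrix},\qquad W_{k+1}=W_kU_k,\qquad U_k=\begin{pmatrix}I&-z_k\\0&1\end{pmatrix}\begin{pmatrix}I&0\\v_k^T&1\end{pmatrix}.$$

By (2.4), the first $n$ rows of $W_k$ are $(H_k\;\;d_k)$. Also $\det W_k=\det H_0$.

Whether or not $\lambda_k$ vanishes, $f_{k+1}=f_k+\lambda_kz_k$. Since $v_k^Tz_k=1$,

$$U_k^{-1}\begin{pmatrix}f_k\\\lambda_k\end{pmatrix}=\begin{pmatrix}f_k+\lambda_kz_k\\\lambda_k-v_k^T(f_k+\lambda_kz_k)\end{pmatrix}=\begin{pmatrix}f_{k+1}\\\lambda_{k+1}\end{pmatrix}.$$

Consequently

$$W_k\begin{pmatrix}f_k\\\lambda_k\end{pmatrix}=W_0\begin{pmatrix}f_0\\1\end{pmatrix}=\begin{pmatrix}0\\1\end{pmatrix}. \tag{2.6}$$

The first $n$ rows give the first identity in (2.5). The last column of $\operatorname{adj}(W_k)$ consists of $-\operatorname{adj}(H_k)d_k$ followed by $\det H_k$. So the other two identities are Cramer's rule for (2.6).

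If $\lambda_k\ne0$, then $s_k=\lambda_kd_k=-H_kf_k$ and $y_k=\lambda_kz_k$, and the updates (2.4) and (1.2) agree. Finally, $\lambda_{k+1}=0$ if and only if $u_k^Tf_k=0$. QED.

**Example.** Let $n=2$, $F(x)=x$, $H_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $x_0=(\tau,0)^T$ with $\tau\ne0$. ICUM gives $x_1=(\tau,-\tau)^T$ and $H_1=\begin{pmatrix}0&0\\1&1\end{pmatrix}$. It breaks down, however small $\tau$ is. The continued ICUM has $\lambda_1=0$ and $d_1=x_1$. With $u_1=e_1$ it finds $x_2=x_1$, $H_2=I$ and $x_3=0$.

## 3 Local convergence without restarts

We first normalize the problem. For $\rho>0$, replace $F$ by $x\mapsto F(x_*+\rho J(x_*)^{-1}x)/\rho$ and $H_0$ by $J(x_*)H_0$. Both algorithms are invariant under this change, which leaves $u_k$, $\lambda_k$ and the directions of $y_k$ and $z_k$ unaltered. Taking $\rho$ small, we may assume that $\Omega$ contains the closed unit ball $\mathcal B$ and that

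$$x_*=0,\qquad \|J(x)-I\|\le\tfrac12\|x\|\quad(x\in\mathcal B). \tag{3.1}$$

Then, for $x,x'\in\mathcal B$,

$$\|F(x')-F(x)-(x'-x)\|\le\tfrac12\max\{\|x\|,\|x'\|\}\,\|x'-x\|. \tag{3.2}$$

In particular, $\frac12\|x\|\le\|F(x)\|\le\frac32\|x\|$ on $\mathcal B$.

For $\omega=0$ the following lemma expresses termination in $2n$ steps. Its bound is linear in $\omega$ and polynomial in $\Lambda$, and it involves no inverse matrix.

**Lemma 3.1.** *Let $\Lambda\ge1$ and $\omega\ge0$. Suppose that $n\times n$ matrices $E_i$ and vectors $d_i,v_i\in\mathbb R^n$ satisfy, for $0\le i<2n$,*

$$E_{i+1}=E_i-d_{i+1}v_i^T,\qquad \|d_{i+1}-E_id_i\|\le\omega,\qquad \|E_{i+1}d_i\|\le\omega,$$

$$\|E_i\|\le\Lambda,\qquad \|d_{i+1}\|\,\|v_i\|\le\Lambda,\qquad \|d_{i+1}\|\le\Lambda\|d_i\|.$$

*Then $\|d_{2n}\|\le(18\Lambda^3)^n\omega$.*

**Proof.** Put $\omega_j=(18\Lambda^3)^j\omega$. For $j=0,\dots,n$ we construct a subspace $V$ of dimension $n-j$ whose orthogonal projector $P$, with $Q=I-P$, satisfies

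$$\|Qd_{2j}\|\le\omega_j,\qquad \|QE_{2j}P\|\,\|d_{2j}\|\le\omega_j. \tag{3.3}$$

For $j=n$ we have $Q=I$, and the lemma follows. For $j=0$ take $V=\mathbb R^n$.

Assume (3.3) for some $j<n$ and write $i=2j$. Splitting $d_i=Pd_i+Qd_i$, we obtain

$$\|Qd_{i+1}\|\le\|QE_iP\|\,\|d_i\|+\Lambda\|Qd_i\|+\omega\le3\Lambda\omega_j.$$

The formula for $E_{i+1}$ then gives

$$\|QE_{i+1}P\|\,\|d_{i+1}\|\le\Lambda\|QE_iP\|\,\|d_i\|+\Lambda\|Qd_{i+1}\|\le4\Lambda^2\omega_j.$$

Let $\mu\le\Lambda$ be the least singular value of $PE_{i+1}$, regarded as a map of $V$ into itself. Then

$$\mu\|d_i\|\le\|E_{i+1}Pd_i\|+\Lambda\|Qd_i\|\le\omega+2\Lambda\|Qd_i\|\le3\Lambda\omega_j.$$

There is a unit vector $w\in V$ with $\|w^TE_{i+1}P\|=\mu$. Let $V'$ be the orthogonal complement of $w$ in $V$, so that $P'=P-ww^T$ and $Q'=Q+ww^T$. The last two estimates yield

$$\|Q'E_{i+1}P\|\,\|d_{i+1}\|\le4\Lambda^2\omega_j+\Lambda\mu\|d_i\|\le7\Lambda^2\omega_j.$$

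Therefore

$$\|Q'd_{i+2}\|\le\|Q'E_{i+1}P\|\,\|d_{i+1}\|+\Lambda\|Qd_{i+1}\|+\omega\le11\Lambda^2\omega_j$$

and, since $P'=PP'$,

$$\|Q'E_{i+2}P'\|\,\|d_{i+2}\|\le\Lambda\|Q'E_{i+1}P\|\,\|d_{i+1}\|+\Lambda\|Q'd_{i+2}\|\le18\Lambda^3\omega_j.$$

So $V'$ satisfies (3.3) for $j+1$. QED.

**Lemma 3.2.** *Let $1\le c_0\le c_1\le\cdots$ and $G=\prod_{i\ge0}c_i^{2^{-i-1}}<\infty$. If nonnegative numbers satisfy $D_{i+1}\le c_iD_i^2$ for $0\le i<j$, then $c_jD_j\le(GD_0)^{2^j}$.*

**Proof.** Put $G_i=\prod_{l\ge i}c_l^{2^{i-l-1}}$. Then $G_0=G$, $G_i\ge c_i$ and $G_i^2=c_iG_{i+1}$. Hence $G_{i+1}D_{i+1}\le(G_iD_i)^2$ for $i<j$. QED.

The next theorem applies to every choice of $u_k$. It shows that convergence needs only an upper bound on $\|H_k\|$, which may grow very fast. For Algorithm 2.2 we define

$$\eta_k=\max\{\|x_k\|,\ \|x_k+t_kd_k\|\}.$$

**Theorem 3.1.** *Assume (3.1). Let $2\le M_0\le M_1\le\cdots$ satisfy*

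$$G=\prod_{j\ge1}(2M_{2nj})^{12n/2^j}<\infty,$$

*and suppose that $\|H_0^{-1}\|\le M_0$ and $\theta=2M_0G\|x_0\|<1$. If Algorithm 2.2 has reached $x_k$, and $\|H_i\|\le M_i$ for all $i\le k$, then*

$$\eta_k\le\theta^{\,2^{\lfloor k/(2n)\rfloor}}. \tag{3.4}$$

*Moreover, either $x_k=x_*$, or $z_k$ is defined and nonzero, so that iteration $k$ can be performed.*

**Proof.** We use induction on $k$. Thus $\eta_i<1$ for $i<k$. Since $x_0\in\mathcal B$ and $x_{i+1}$ equals $x_i$ or $x_i+t_id_i$, the points $x_0,\dots,x_k$ lie in $\mathcal B$.

We have $|\det H_0|^{-1}\le M_0^n$ and $\|\operatorname{adj}H_i\|\le\|H_i\|^{n-1}$. So (2.5) gives $|t_i|\le M_i^{2n}$ and $\|f_i\|\le M_i^{2n-1}\|d_i\|$ for $i\le k$. Hence

$$\|x_i\|\le M_i^{2n}\|d_i\|,\qquad \eta_i\le2M_i^{2n}\|d_i\|\qquad(i\le k). \tag{3.5}$$

By (3.2) and (2.4),

$$\|z_i-d_i\|\le\tfrac12\eta_i\|d_i\|,\qquad \|d_{i+1}\|\le(1+\tfrac32M_i)\|d_i\|\le2M_i\|d_i\|\qquad(i<k). \tag{3.6}$$

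Let $\ell\ge0$ satisfy $\ell+2n\le k$. We apply Lemma 3.1 to the indices $\ell\le i<\ell+2n$, with $E_i=I-H_i$ and $\Lambda=2M_{\ell+2n}$. The three bounds involving $\Lambda$ hold, because of (3.6) and $\|d_{i+1}\|\,\|v_i\|=\|H_{i+1}-H_i\|$. From (2.4) we have $H_{i+1}z_i=d_i$, and so

$$d_{i+1}-E_id_i=H_i(d_i-z_i),\qquad E_{i+1}d_i=H_{i+1}(z_i-d_i).$$

By (3.5) and (3.6), both vectors have norm at most $\Lambda^{2n+1}\|d_i\|^2$, and $\|d_i\|\le\Lambda^{2n-1}\|d_\ell\|$. We may therefore take $\omega=\Lambda^{6n}\|d_\ell\|^2$. Since $18\le\Lambda^3$, the lemma gives

$$\|d_{\ell+2n}\|\le(2M_{\ell+2n})^{12n}\|d_\ell\|^2. \tag{3.7}$$

Now use Lemma 3.2 with $j=\lfloor k/(2n)\rfloor$, $D_i=\|d_{2ni}\|$ and $c_i=(2M_{2n(i+1)})^{12n}$. We have $GD_0\le\theta$, because $\|d_0\|\le\frac32M_0\|x_0\|$. By (3.5) and (3.6),

$$\eta_k\le2M_k^{2n}(2M_k)^{2n-1}D_j\le c_jD_j\le\theta^{2^j}.$$

This is (3.4), and it shows that $x_k+t_kd_k\in\mathcal B$. If $x_k\ne0$, then $f_k\neq0$, $d_k\ne0$ by (3.5), and $\|z_k\|\ge\frac12\|d_k\|>0$ by (3.2). QED.

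The angle condition supplies the bound on $\|H_k\|$. This gives our main result, which we state in the original variables.

**Theorem 3.2.** *Let $\alpha\in(0,1]$ and $M\ge1$. There exist $\varepsilon,\gamma>0$ with the following property. If*

$$\|H_0\|\le M,\qquad\|H_0^{-1}\|\le M,\qquad\|x_0-x_*\|\le\varepsilon, \tag{3.8}$$

*then Algorithm 2.2, with any vectors $u_k$ that satisfy the angle condition, is well defined and*

$$\|x_k-x_*\|\le\gamma\left(\frac{\|x_0-x_*\|}{2\varepsilon}\right)^{2^{\lfloor k/(2n)\rfloor}}. \tag{3.9}$$

*Hence it stops at $x_*$ or converges to $x_*$ with R-order at least $2^{1/(2n)}$. In the second case,*

$$\lim_{k\to\infty}\frac{\|x_{k+2n}-x_*\|}{\|x_k-x_*\|^q}=0\qquad\text{for every }q<2. \tag{3.10}$$

**Proof.** We may assume (3.1) and $M\ge2$, since the normalization changes only the constants. Put $a=1+2/\alpha$ and $M_k=Ma^k$. Then

$$G=(2M)^{12n}a^{48n^2}.$$

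Take $\varepsilon=1/(4MG)$, so that $\theta=\|x_0\|/(2\varepsilon)\le\frac12$.

Suppose that $\|H_i\|\le M_i$ for $i\le k$ and that $x_k\ne0$. By Theorem 3.1, iteration $k$ can be performed and $\eta_k<1$. Thus $\|d_k\|\le2\|z_k\|$, and $\|d_{k+1}\|\le(2+M_k)\|z_k\|$. The angle condition says that $\|v_k\|\,\|z_k\|\le1/\alpha$. Hence

$$\|H_{k+1}\|\le M_k+(2+M_k)/\alpha\le M_{k+1}.$$

By induction, Theorem 3.1 applies for all $k$, and (3.9) follows.

For (3.10) we need a converse of (3.5). Let $(g_k^T\;\;b_k)$ be the last row of the matrix $W_k$ of Lemma 2.1. Then $g_0=0$, $b_0=1$ and

$$b_{k+1}=b_k-g_k^Tz_k,\qquad g_{k+1}=g_k+b_{k+1}v_k.$$

Put $\nu_k=|b_k|+\|g_k\|\,\|d_k\|$. By (3.6) and $\|d_{k+1}\|\,\|v_k\|\le2M_{k+1}$,

$$|b_{k+1}|\le\tfrac32\nu_k,\qquad\|g_{k+1}\|\,\|d_{k+1}\|\le2M_{k+1}(\nu_k+|b_{k+1}|)\le5M_{k+1}\nu_k.$$

So $\nu_{k+1}\le6M_{k+1}\nu_k$, and $\nu_k\le(6M_k)^k$.

The last row of (2.6) reads $g_k^Tf_k+b_k\lambda_k=1$. Multiplying by $d_k$ and using $\lambda_kd_k=-H_kf_k$, we find

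$$\|d_k\|\le M_k\nu_k\|f_k\|\le(6M_k)^{k+1}\|x_k\|.$$

With (3.5) and (3.7), this gives $\|x_{k+2n}\|\le e^{O(k^2)}\|x_k\|^2$. By (3.9), $e^{O(k^2)}\|x_k\|^{2-q}$ tends to zero. QED.

**Corollary 3.1.** *Under (3.8) and (2.2), Algorithm 2.1 either breaks down, or stops at $x_*$, or converges to $x_*$ and satisfies (3.9) and (3.10). In particular, this holds for ICUM in every dimension.*

**Proof.** Combine Lemma 2.1 and Theorem 3.2. QED.

The general algorithm of Lopes and Martínez [1995] requires both (2.2), with $\alpha<1$, and $u_k^Tf_k\ne0$. Such a $u_k$ always exists. By the corollary, that algorithm is locally convergent for all admissible choices of $u_k$. Moreover, (3.10) with $q=1$ is the conclusion of their Theorem 2.1, obtained here near $x_*$ without assuming convergence or boundedness.

Singular initial matrices cannot be admitted. Formula (1.2) never enlarges the range of $H_k$, so all the iterates lie in $x_0+\operatorname{range}(H_0)$.

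## 4 The unmodified inverse Column-Updating method

When $u_k$ must be a coordinate vector, breakdown cannot always be avoided, as the example of Section 2 shows. We now prove that it is exceptional. "Null" and "almost every" refer to Lebesgue measure.

**Assumption A1.** On some neighborhood of $x_*$, one of the following holds:

(a) $F$ does not agree with any affine map on a set of positive measure;

(b) $F$ is affine.

Every real analytic $F$ satisfies A1, since an analytic function on a ball vanishes identically or only on a null set. Every $F\in C^2$ with $F''(x_*)\ne0$ satisfies (a). Indeed, the derivative of a $C^1$ function vanishes almost everywhere on each level set. Applying this fact twice, we see that $F''=0$ almost everywhere on a set where $F$ agrees with an affine map.

We shall pull a null set back through the iterations, as Lee, Simchowitz, Jordan and Recht [2016] do for gradient descent. Assume (3.1), and let $\mathcal U$ be the open unit ball. For a pair $(x,H)$ write

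$$x^+=x-HF(x),\qquad s=x^+-x,\qquad y=F(x^+)-F(x).$$

In this section a subscript $j$ on $F$ or $y$ denotes a component. Let $\mathcal D_j$ be the open set of pairs with $x,x^+\in\mathcal U$, $F_j(x)\ne0$ and $y_j\ne0$. An iteration that changes column $j$ and does not break down is the $C^1$ map

$$T_j(x,H)=(x^+,H^+),\qquad H^+=H+(s-Hy)e_j^T/y_j,$$

defined on $\mathcal D_j$.

**Lemma 4.1.** *If (3.1) holds and A1(a) holds on $\mathcal U$, then the preimage of every null set under $T_j$ is null.*

**Proof.** Let $C$ be the matrix $H$ without its column $j$. Since $F_j(x)\ne0$, that column can be recovered from $HF(x)=x-x^+$. Hence $(x,x^+,C)$ are $C^1$ coordinates on $\mathcal D_j$, and $C$ is unrestricted.

The matrix $H^+$ consists of $C$ and a column $h$, which is determined by

$$H^+\big(F(x^+)-F(x)\big)=x^+-x.$$

In these coordinates $T_j$ is the map $(x,x^+,C)\mapsto(h,x^+,C)$. Differentiating the last equation with respect to $x$, we obtain

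$$y_j\,\frac{\partial h}{\partial x}=H^+J(x)-I.$$

So the derivative of $T_j$ is nonsingular exactly when $\det(H^+J(x)-I)\ne0$.

For each $x$, A1(a) says that $y\ne J(x)s$ for almost every $x^+$. Fix such a pair $(x,x^+)$, with $y_j\ne0$. The determinant above is then a polynomial in $C$, and we claim that it is not identically zero. By (3.1), $J(x)$ is nonsingular. The vectors $y$ and $J(x)^{-1}y-s$ are nonzero, so some nonsingular matrix $R$ maps the first to the second. The matrix $J(x)^{-1}-R$ maps $y$ to $s$, and therefore equals $H^+$ for some $C$. For this $C$, the matrix $H^+J(x)-I=-RJ(x)$ is nonsingular. This proves the claim.

By Fubini's theorem, the critical points of $T_j$ form a null set. The rest of $\mathcal D_j$ is covered by countably many open sets on which $T_j$ is a $C^1$ diffeomorphism. In each of them, the preimage of a null set is null. QED.

**Theorem 4.1.** *Suppose that Assumption A1 holds, and let $M\ge1$. There exist $\varepsilon,\gamma>0$ such that, for almost every pair $(x_0,H_0)$ satisfying (3.8), ICUM never breaks down, however ties between columns are resolved. For these pairs ICUM, without restarts or safeguards, stops at $x_*$ or converges to $x_*$ and satisfies (3.9) and (3.10).*

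**Proof.** Choose the normalization (3.1) so that $\mathcal B$ lies in the neighborhood of Assumption A1. Take $\varepsilon,\gamma$ from Theorem 3.2, with $\alpha=n^{-1/2}$. By (3.4), the iterates stay in $\mathcal U$. By Corollary 3.1, it suffices to show that the pairs leading to breakdown form a null set.

*Case (a).* Let $Z$ be the set of pairs $(x,H)$ such that $x\in\mathcal U$ and some component of $F(x)$ vanishes. It is null, since $J$ is nonsingular on $\mathcal U$. If the first breakdown occurs at iteration $k$, after the columns $j_0,\dots,j_{k-1}$ have been changed, then

$$(x_0,H_0)\in(T_{j_{k-1}}\circ\cdots\circ T_{j_0})^{-1}(Z).$$

There are countably many such sets, and each is null by Lemma 4.1.

*Case (b).* Now $F(x)=x$ on $\mathcal B$, so $z_i=d_i$. With $E_i=I-H_i$, the recurrence (2.4) becomes

$$d_{i+1}=E_id_i,\qquad E_{i+1}=E_i-\frac{d_{i+1}e_{j_i}^T}{e_{j_i}^Td_i}. \tag{4.1}$$

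Fix $j_0,\dots,j_k$. Let $Z'$ be the Borel set of pairs $(d_0,E_0)$ for which (4.1) is defined for $i\le k$ and $\det(I-E_{k+1})=0$.

Replacing $E_0$ by $\tau E_0$, with $\tau\ne0$, replaces $d_i$ by $\tau^id_i$ and $E_i$ by $\tau E_i$. The polynomial $\det(I-\tau E_{k+1})$ equals $1$ at $\tau=0$, so it has finitely many roots. Hence, for fixed $d_0$, the section of $Z'$ meets each line through the origin of matrix space in a finite set. Polar coordinates and Fubini's theorem show that $Z'$ is null.

Finally, $(x_0,H_0)\mapsto(d_0,E_0)=(-H_0x_0,I-H_0)$ is a diffeomorphism where $\det H_0\ne0$, and there are countably many finite sequences of columns. QED.

## 5 The direct Column-Updating method

CUM works with $B_k=H_k^{-1}$. Here a nearly singular matrix can produce a very long step, rather than a very short one. We show that it is enough to refuse such steps while still updating along them. Updating at rejected points is an old device; see Powell [1970].

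**Algorithm 5.1.** Let $x_0\in\Omega$, any $n\times n$ matrix $B_0$, $\alpha\in(0,1]$ and $\Delta>0$ be given. For $k=0,1,2,\dots$, stop if $f_k=0$. Otherwise:

*Step 1.* If $B_k$ is nonsingular and $\|B_k^{-1}f_k\|\le k!\,\Delta\|f_k\|$, set $s_k=-B_k^{-1}f_k$ and $x_{k+1}=x_k+s_k$. The iteration is then *regular*.

If not, the iteration is *idle*. Set $x_{k+1}=x_k$ and take $s_k$ of length $k!\,\Delta\|f_k\|$, along $-B_k^{-1}f_k$ if $B_k$ is nonsingular, and in the null space of $B_k$ otherwise.

*Step 2.* Put $y_k=F(x_k+s_k)-f_k$. Choose $u_k\ne0$ with $|u_k^Ts_k|\ge\alpha\|u_k\|\,\|s_k\|$, and set

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)u_k^T}{u_k^Ts_k}.$$

With $u_k=e_j$ and $|e_j^Ts_k|=\|s_k\|_\infty$, every iteration changes one column, and the regular iterations are those of CUM.

**Theorem 5.1.** *Let $\alpha\in(0,1]$ and $\Delta,M>0$. There exists $\varepsilon>0$ such that, if $\|B_0\|\le M$ and $\|x_0-x_*\|\le\varepsilon$, then Algorithm 5.1 is well defined, and it stops at $x_*$ or converges to $x_*$ with R-order at least $2^{1/(n(n+2))}$. If only finitely many iterations are idle, the R-order is at least $2^{1/(2n)}$.*

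The proof needs a triangular version of the subspaces of Lemma 3.1. For a $j\times n$ matrix $Y$ with orthonormal rows, where $j=0$ is allowed, define

$$\delta(Y,E)=\min\{\|YE-NY\|:\ N\in\mathbb R^{j\times j}\text{ strictly lower triangular}\}.$$

**Lemma 5.1.** *Let $\Gamma\ge1$, $\|E\|\le\Gamma$, $\|p\|=1$ and $K=n(2\Gamma)^n$.*

*(i) $\|Yp\|\le K\big(\delta(Y,E)+\|Y(I-E)p\|\big)$.*

*(ii) $\|YEp\|\le K\big(\delta(Y,E)+\|Y^-p\|\big)$, where $Y^-$ is $Y$ without its last row.*

*(iii) If $j<n$, one row can be appended to $Y$ to give a matrix $Y'$ with orthonormal rows and*

$$\delta(Y',E)\le K\big(\delta(Y,E)+\|Yp\|+\|Ep\|\big).$$

**Proof.** Let $N$ attain the minimum. Since $\delta(Y,E)\le\Gamma$, we have $\|N\|=\|NY\|\le2\Gamma$. As $N$ is nilpotent, $\|(I-N)^{-1}\|\le K$. Now (i) follows from

$$(I-N)Yp=Y(I-E)p+(YE-NY)p.$$

The last column of $N$ is zero, so $\|NYp\|\le2\Gamma\|Y^-p\|$. This gives (ii).

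For (iii), let $P=I-Y^TY$, and let $\mu$ be the least singular value of $PE$ as a map of the null space of $Y$ into itself. As in Lemma 3.1, $\mu\le\|Ep\|+2\Gamma\|Yp\|$, and there is a unit vector $w$ with $Yw=0$ and $\|w^TEP\|=\mu$. Append the row $w^T$. Since $w^TE=(w^TEY^T)Y+w^TEP$, we get $\delta(Y',E)\le\delta(Y,E)+\mu$. QED.

**Proof of Theorem 5.1.** We use the normalization (3.1), which replaces $B_k$ by $B_kJ(x_*)^{-1}$ and $u_k$ by $J(x_*)^{-T}u_k$. This changes the cosines in Step 2 and the ratios $\|s_k\|/\|f_k\|$ only by bounded factors. For this proof put

$$p_k=\frac{s_k}{\|s_k\|},\quad v_k=\frac{u_k}{u_k^Tp_k},\quad r_k=\frac{y_k-B_ks_k}{\|s_k\|},\quad E_k=I-B_k,\quad\eta_k=\max\{\|x_k\|,\|x_k+s_k\|\}.$$

The vector $B_kp_k$ is always a multiple of $f_k$. In a regular iteration $f_{k+1}=\|s_k\|r_k$, and in an idle one $f_{k+1}=f_k$. If $\eta_k\le1$, then (3.2) gives

$$E_{k+1}=E_k-r_kv_k^T,\qquad\|r_k-E_kp_k\|\le\eta_k,\qquad\|E_{k+1}p_k\|\le\eta_k. \tag{5.1}$$

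Consequently, for every $Y$,

$$\delta(Y,E_{k+1})\le\delta(Y,E_k)+\|v_k\|\big(\|YE_kp_k\|+\eta_k\big). \tag{5.2}$$

The vectors $v_k$ are bounded, so by (5.1) the matrices grow at most geometrically. Hence there is a constant $A\ge2$, independent of the run, with the following property. Put $\Gamma_k=A^{k+1}$ and $\Lambda_k=k!\,\Gamma_k$. If $x_0\in\mathcal B$ and $\eta_i\le1$ for $i<k$, then

$$\|v_k\|,\ \|B_k\|,\ \|E_k\|\le\Gamma_k,\qquad2\eta_k\le\Lambda_k\|f_k\|, \tag{5.3}$$

and $\|B_kp_k\|\le A/k!$ if iteration $k$ is idle. Note that $\|s_k\|\le2\eta_k$, and that $\|f_{k+1}\|\le2\eta_k$ when $\eta_k\le1$.

Let $m=n(n+2)$. We claim that there exist $c$, depending only on $n$, and $k_0\ge1$, independent of the run, such that the following holds. Suppose that $k\ge k_0$, that $\eta_i\le1$ for $i<k$, and that $\Lambda^c\|f_k\|\le1$, where $\Lambda=\Lambda_{k+m}$. Then, unless the algorithm stops at $x_*$,

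$$\eta_i\le\Lambda^c\|f_k\|\quad(k\le i<k+m),\qquad\|f_{k+m}\|\le\Lambda^c\|f_k\|^2. \tag{5.4}$$

If $c\ge m$, then (5.3) gives, by induction, $\eta_i\le\Lambda^m\|f_k\|\le1$ and $\|f_{i+1}\|\le\Lambda\|f_i\|$ for $k\le i<k+m$. This proves the first part of (5.4). We prove the second in two stages.

*First stage: among these $m$ iterations, no $n+1$ consecutive ones are idle.* Suppose that iterations $i,\dots,i+n$ are idle, and put $\zeta=A/k!+\Lambda^m\|f_k\|$. Write $a\preceq b$ if $a\le\Gamma_{k+m}^{c'}b$ for some $c'$ depending only on $n$.

We construct matrices $Y_j$ with $j$ orthonormal rows and $\delta(Y_j,E_{i+j})\preceq\zeta$, starting from the empty matrix. Given $Y_j$, Lemma 5.1(i) yields $\|Y_jp_{i+j}\|\preceq\zeta$. If $j<n$, then (ii) and (5.2) yield $\delta(Y_j,E_{i+j+1})\preceq\zeta$. Now (iii), with $E=E_{i+j+1}$ and $p=p_{i+j}$, and (5.1) provide $Y_{j+1}$.

The matrix $Y_n$ is orthogonal. So $1=\|Y_np_{i+n}\|\le\Gamma_{k+m}^{c'}\zeta$ for some $c'$ depending only on $n$. Choose $k_0$ such that $\Gamma_{k+m}^{c'}A/k!<\frac12$ for all $k\ge k_0$, and take $c\ge c'+m+1$. Then $\Gamma_{k+m}^{c'}\zeta<1$, a contradiction.

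*Second stage: the quadratic estimate.* Write $a\lesssim b$ if $a\le\Lambda^{c''}b$ for some $c''$ depending only on $n$. Say that $Y$ *fits at $i$* if

$$\|Yf_i\|+\delta(Y,E_i)\|f_i\|\lesssim\|f_k\|^2.$$

The implications below are each used at most $m$ times, so the exponents continue to depend only on $n$. Throughout, $\eta_i\lesssim\|f_k\|$ and $\|f_i\|\lesssim\|f_k\|$.

Suppose that $Y$ fits at $i$. Since $B_ip_i$ is a multiple of $f_i$, we have $\|YB_ip_i\|\,\|f_i\|=\|B_ip_i\|\,\|Yf_i\|$. So Lemma 5.1(i) gives

$$\|Yp_i\|\,\|f_i\|\lesssim\|f_k\|^2, \tag{5.5}$$

and (ii) gives

$$\big(\delta(Y,E_i)+\|YE_ip_i\|\big)\|f_i\|\lesssim\|f_k\|^2. \tag{5.6}$$

By (5.2), inequality (5.6) alone implies $\delta(Y,E_{i+1})\|f_{i+1}\|\lesssim\|f_k\|^2$. In a regular iteration it also implies, by (5.1), that $\|Yf_{i+1}\|=\|s_i\|\,\|Yr_i\|\lesssim\|f_k\|^2$. In an idle iteration $Yf_{i+1}=Yf_i$. Thus $Y$ fits at $i+1$.

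Suppose next that $Y$ has fewer than $n$ rows and fits at $i-1$, and that iteration $i$ is regular. Then $Y$ also fits at $i$. Apply Lemma 5.1(iii) with $E=E_i$ and $p=p_{i-1}$. By (5.1), by (5.5) at $i-1$, and since $\|f_i\|\le\Lambda\|f_{i-1}\|$, the enlarged matrix satisfies $\delta(Y',E_i)\|f_i\|\lesssim\|f_k\|^2$. As $(Y')^-=Y$, part (ii) and (5.5) at $i$ show that (5.6) holds for $Y'$. Iteration $i$ is regular, so $Y'$ fits at $i+1$.

The empty matrix fits at $k$. Divide the $m$ iterations into $n$ blocks of length $n+2$. By the first stage, each block contains a regular iteration other than its first one. So each block adds a row, and an orthogonal matrix fits at $k+m$. After enlarging $c$, this proves (5.4).

To finish, put $c_j=\Lambda_{k_0+(j+1)m}^c$ and $D_j=\|f_{k_0+jm}\|$. The product $G$ of Lemma 3.2 is finite, because $\log c_j=O(j\log j)$. By (5.3), if $\varepsilon$ is small, then $\eta_i\le1$ for $i<k_0$ and $GD_0\le\frac12$. By induction, (5.4) and Lemma 3.2 give $c_jD_j\le2^{-2^j}$ for all $j$. Hence $\eta_i\le2^{-2^j}$ for $k_0+jm\le i<k_0+(j+1)m$, and the R-order is at least $2^{1/m}$.

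If all sufficiently late iterations are regular, blocks of length $2$ suffice in the second stage. Then $\|f_{k+2n}\|\le e^{O(k\log k)}\|f_k\|^2$. By the decay already proved, $\|f_{k+2n}\|\le\|f_k\|^q$ for each $q<2$ and all large $k$. This gives the last assertion. QED.

## 6 Final remarks

Near a solution where the Jacobian is nonsingular and Lipschitz continuous, the following statements hold in every dimension and without restarts.

(a) From any nonsingular initial matrix and a sufficiently close initial point, ICUM converges with R-order at least $2^{1/(2n)}$, unless it generates an exactly singular matrix. So does every inverse rank-one secant method that satisfies the angle condition.

(b) Under Assumption A1, and in particular for real analytic systems, the exception for ICUM concerns a null set of pairs $(x_0,H_0)$.

(c) The continued ICUM has no exception, and it agrees with ICUM for as long as ICUM is defined.

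(d) With the step bound of Algorithm 5.1, CUM converges locally with R-order greater than one from any initial matrix.

Thus neither a least-change property nor an accurate initial matrix is needed to reach the R-order that Gay obtained for Broyden's method.

These results have limits. We do not assert Q-linear convergence or boundedness of the matrices. The radius that our proof provides for ICUM is of order $\exp(-O(n^2\log n))$ for fixed $M$, in the normalized variables, so for large systems the theorems are qualitative. A prescribed rule such as $H_0=J(x_0)^{-1}$ selects a null set of pairs; it is covered by (a) and (c), but not by (b). For CUM without a step bound we have only the conditional Theorem 3.1. Finally, we have not analyzed rounding errors, which affect $z_k$ when $\lambda_k$ is very small but not zero.
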